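# Learning from Corrupted Chains of Thought: Erasures Are Easy, Flips Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought supervision makes linear threshold generators learnable in polynomial time, although learning them from final answers is cryptographically hard [Mal24, JVB+25]. The known learners need the exact context of each token. If a length-$T$ trace is corrupted at random after it is written, nearly every context is damaged, and direct repairs take time exponential in $T$.

We show that tractability depends on the type of corruption. Suppose the next-token class is efficiently learnable from statistical queries, as is a linear threshold over any fixed feature map. If tokens are *erased* at any constant rate below $1$, we learn the generator in polynomial time under every prompt distribution. If tokens are *flipped*, no such theorem holds. Assuming learning with errors (LWE), linear thresholds over a fixed feature map cannot be learned in polynomial time, even with only $T^{0.01}$ expected flips per trace.

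We also give a learner for any constant flip rate below $1/2$ that runs in time $\exp(\widetilde O(T^{1/4}))$. Under subexponential LWE, time $\exp(T^{\Omega(1)})$ is necessary.

## 1 Introduction

An autoregressive generator maps a prompt $x$ to a *trace* $z\in\{0,1\}^T$ through the recursion $z_t=f_t(x,z_{<t})$. The last token is its answer. In the model of [Mal24, JVB+25], a learner sees random prompts with their traces, and must reproduce the generator on new prompts. The computational benefit of traces has a simple source: each triple $(x,z_{<t},z_t)$ is a correctly labeled example for $f_t$. For linear threshold generators, learning becomes linear programming.

**Corrupted traces.** A record of a correct computation may leave steps blank or copy them incorrectly. We model this by erasing or flipping each recorded token independently. Corruption applied after generation was studied empirically, under the name *static noise*, in [HI24]. A corrupted token is a bad label once and a bad feature at every later step. Waiting for an intact context, or inverting the channel exactly, costs $2^{\Theta(T)}$ samples. This raises our first question.

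> *Does the computational benefit of chain-of-thought supervision survive when a constant fraction of every trace is corrupted?* (1)

**Statistical queries.** For $T=1$ the answer is classical. Every efficient statistical query (SQ) learner tolerates random label flips [Kea98], and halfspaces have such a learner [BFKV98]. For larger $T$, one can learn the tokens in order and replace the corrupted context by the learner's own predictions. However, earlier mistakes then act as adversarial noise. An SQ learner may amplify this noise by a polynomial factor at each step, which is again exponential in $T$.

> *Does SQ learnability of the next token imply noise-tolerant learnability of the trace?* (2)

### 1.1 Our results

We answer (1) and (2) positively for erasures and negatively for flips. Below, $s\ge T$ is the size of the instance. A *linear head* is a linear threshold function over a fixed, known, efficiently computable feature map of the context. This includes the linear threshold generators of [JVB+25].

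**Theorem 1 (Informal, see Theorem 4).** *Generators over any efficiently SQ-learnable class can be learned to trace error $\varepsilon$ in time $s^{O(1/(1-\eta))}\,\mathrm{poly}(1/\varepsilon)$, when tokens are erased with probability $\eta<1$.*

For example, a random $1\%$ of each trace suffices to learn linear threshold generators in polynomial time. No margin or distributional assumption is needed, and the learner can be made proper (Corollary 1).

**Theorem 2 (Informal, see Theorem 5).** *Assume LWE, and fix $\gamma\in(0,1)$. Linear heads cannot be learned in polynomial time at any flip rate $\eta\ge T^{\gamma-1}$. This holds even if the answers are uncorrupted and only the answer must be predicted. Under subexponential LWE, time $\exp(T^{\Omega(1)})$ is needed.*

The obstacle is computational, since polynomially many samples suffice (Remark 1). Our last result shows that the range of $\eta$ in Theorem 2 is nearly the widest possible, and that its running time has the right form.

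**Theorem 3 (Informal, see Theorem 4).** *At any constant flip rate $\eta<1/2$, generators over any efficiently SQ-learnable class can be learned in time $\exp(O(T^{1/4}\log^{4/3}s))\,\mathrm{poly}(1/\varepsilon)$. If $\eta\le1/4$ and $\eta=O(\log(s)/T)$, polynomial time suffices.*

To our knowledge, no learner with running time subexponential in $T$ was known for either channel at constant rates. Two questions remain open. We do not determine the optimal power of $T$ for flips. Also, Theorem 2 uses a nontrivial feature map, so it does not decide whether thresholds of the raw tokens are learnable under flips in polynomial time. Theorems 1 and 3 do cover that class.

### 1.2 Overview of approach

**Conditioning on being right.** We learn the tokens in order. Let $p$ be the trace produced by the hypotheses learned so far. On the event $p_{<t}=z_{<t}$, we know the true context of token $t$, so it suffices to answer statistical queries conditioned on this event. We cannot observe the event, but we do see a corrupted copy of $u=p_{<t}\oplus z_{<t}$. Estimating $\mathbb 1[u=0]$ from such a copy is the central task in *population recovery*, and under erasures it has polynomial cost.

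Under flips, the cost for a string of length $W$ is $\exp(\widetilde O(W^{1/3}))$. We therefore test only the last $W$ tokens, and make older mistakes rare by learning older tokens more accurately. The extra accuracy costs $\exp(\widetilde O(T/W))$. The two costs balance at $W=T^{3/4}$.

**Hiding where the trace begins.** A hard instance must defeat the sequential learner, which can always learn the first token. Our traces begin with a random number of zero blocks. The first nonzero block decrypts an LWE ciphertext in the prompt, and its contents unlock the rest of the trace. Each block has its own secret key.

A linear head can decrypt only a small fraction of ciphertexts, which we call *aligned*. So the trace must begin at an aligned ciphertext, and this threatens to reveal the key. Our main construction is a Markov chain that steers the beginning of the trace to an aligned ciphertext, while leaving the law of the *noisy* trace almost unchanged. A hybrid argument then removes the keys one at a time.

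### 1.3 Related work

**Learning with chains of thought.** The closest works are [Mal24, JVB+25], which treat clean traces. Sample complexity in that setting is studied further in [HMM26, Li26, ALM26]. In the stochastic model of [DMM26], random tokens are fed back to the generator, so the observed contexts are still exact. Learning a computation one step at a time goes back to [RS94]. Training each step on the learner's own earlier outputs is the forward training of [RB10], which asks an expert to label those outputs. We have no such expert.

**Corrupted features.** Erasing input coordinates can make the sample complexity of halfspaces exponential, even with a margin [LwE]. Our setting differs because the erased coordinates are learnable functions of a clean prompt.

**Tools.** Population recovery was introduced in [DRWY12] and solved in polynomial time for all constant erasure rates in [MS13]. Sharp bounds for both channels appear in [PSW17, DOS20]. Lemma 2 is a version of their upper bounds, and Lemma 4(i) is a moment-matching argument in the spirit of their lower bounds. Expressing lattice decryption through polynomial thresholds is an idea of [KS09]. Related reductions for noisy halfspaces appear in [DKMR22, Tie23].

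## 2 Preliminaries

Section 2.1 defines the learning problem. Sections 2.2 and 2.3 give two tools, whose proofs are in Appendix A.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. For a signed measure, $\|\cdot\|_1$ is the total absolute mass. A *context* is a pair $(x,z_{<t})$. The size parameter $s\ge\max(T,2)$ bounds the length of every context.

**Model 1 (Corrupted traces).** Let $\mathcal F$ be a class of Boolean functions on contexts. A generator $f=(f_1,\dots,f_T)\in\mathcal F^T$ has trace $z=f[x]$, where $z_t=f_t(x,z_{<t})$. It is *time-invariant* if all $f_t$ are equal. The learner receives i.i.d. pairs $(x,\tilde z)$. Here $x$ is drawn from an arbitrary unknown distribution, and $\tilde z$ is obtained from $f[x]$ through one of two channels with known rational rate $\eta$.

- *Erasures:* each token is independently replaced by "?" with probability $\eta<1$.
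- *Flips:* each token is independently negated with probability $\eta<1/2$.

The *trace error* of a hypothesis $h$ is $\Pr_x[h[x]\ne f[x]]$.

**Definition 1 (Linear heads).** Let $\phi$ map contexts to $\mathbb Z^d$, and be computed by a known circuit of size at most $s$. We define $\mathcal F_\phi=\{\mathbb 1[\langle\theta,\phi(\cdot)\rangle\ge0]:\theta\in\mathbb R^d\}$.

The standard count of halfspaces on a finite set gives $\log|\mathcal F_\phi|\le\mathrm{poly}(s)$.

**Remark 1 (Sample complexity).** Under flips, consider choosing the generator whose traces have the least total Hamming distance to $n$ observations. By the Chernoff–Bhattacharyya bound, a fixed generator with trace error at least $\varepsilon$ ties or beats the truth with probability at most
$$\big(1-\varepsilon+2\varepsilon\sqrt{\eta(1-\eta)}\big)^n\le e^{-n\varepsilon(1-2\eta)^2/2}.$$
By a union bound, $\mathrm{poly}(s)/(\varepsilon(1-2\eta)^2)$ samples suffice for linear heads.

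### 2.2 Statistical queries

An SQ learner submits $[0,1]$-valued functions $\psi$ of a context and its label. It receives $\mathbb E\psi$ up to an additive *tolerance*. We call $\mathcal F$ *efficiently SQ-learnable* if, for every target in $\mathcal F$ and every distribution on contexts, one such learner reaches error $\varepsilon$ with probability $1-\delta$, using tolerance $1/\mathrm{poly}(s,1/\varepsilon)$ and time $\mathrm{poly}(s,1/\varepsilon,\log(1/\delta))$. Its queries and hypothesis must be evaluable within that time.

Halfspaces over $b$-bit integer points in $d$ dimensions are SQ-learnable with time and inverse tolerance $\mathrm{poly}(d,b,1/\varepsilon)$ [BFKV98]. Hence every $\mathcal F_\phi$ is efficiently SQ-learnable.

We need the tolerance to be linear in $\varepsilon$. As in [AD98], this follows from boosting.

**Lemma 1.** *An efficiently SQ-learnable class has an efficient SQ learner with tolerance $\varepsilon/C$, for an integer $C=\mathrm{poly}(s)$.*

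### 2.3 Population recovery

**Definition 2 (Detector).** A *$(W,\xi,M)$-detector* is a function $g$ from channel outputs of length $W$ to $[-M,M]$ with the following property. If $\tilde u$ is the channel output on $u\in\{0,1\}^W$, then $\Psi(u):=\mathbb E g(\tilde u)$ satisfies $\Psi(0)=1$, and $|\Psi(u)|\le\xi$ for all $u\ne0$.

**Lemma 2.** *For every $W$ and $\xi\in(0,1/e]$, there is a $(W,\xi,M)$-detector, depending only on the number of visible ones, with:*

*(a) $M\le\xi^{-2/(1-\eta)}$, for erasures;*

*(b) $M\le\exp(O(W^{1/3}\log^{4/3}(1/\xi)))$, for flips at a constant rate $\eta<1/2$;*

*(c) $M\le e^{2\eta W}$, for flips at any rate $\eta\le1/4$.*

Definition 2 is a system of linear constraints on the $W+1$ values of such a detector. So one can be computed by linear programming.

## 3 Learning from Corrupted Traces

Section 3.1 reduces learning to the existence of a detector. Section 3.2 applies the reduction to both channels.

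### 3.1 Conditioning on a correct prefix

We first correct the noise in the label. For a query $\psi$, a context $c$ and an observed token $\tilde y$, define
$$\hat\psi(c,\tilde y)=\frac{\mathbb 1[\tilde y\ne\,?]\,\psi(c,\tilde y)}{1-\eta}\qquad\text{or}\qquad\hat\psi(c,\tilde y)=\frac{(1-\eta)\psi(c,\tilde y)-\eta\,\psi(c,1-\tilde y)}{1-2\eta},$$
for erasures and flips respectively. If the true token is $y$, then $\mathbb E\hat\psi(c,\tilde y)=\psi(c,y)$. Also $|\hat\psi|\le M_0$, where $M_0=1/(1-\eta)$ or $1/(1-2\eta)$. Let $C$ be as in Lemma 1, and set $\Gamma=24CT$.

> **Algorithm 1.**
> **Input:** a $(W,1/\Gamma,M)$-detector $g$, and $\varepsilon\in(0,1/2]$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\varepsilon_t=(\varepsilon/T)\,\Gamma^{-\lfloor(T-t)/W\rfloor}$.
> 2. For an example $(x,\tilde z)$, compute $p_i=h_i(x,p_{<i})$ for $i<t$. Let $\tilde u=(\tilde z_i\oplus p_i)_{t-W\le i<t}$. Erased entries stay erased, and entries with $i\le0$ are simulated channel outputs on $0$.
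> 3. For a query $\psi$, let $\hat A(\psi)$ be the average of $g(\tilde u)\,\hat\psi((x,p_{<t}),\tilde z_t)$ over fresh examples.
> 4. Run the learner of Lemma 1 with target error $\varepsilon_t$, answering each query $\psi$ by $\hat A(\psi)/\hat A(1)$. Call its output $h_t$.
>
> **Return** $h=(h_1,\dots,h_T)$.

**Proposition 1.** *With probability $1-\delta$, Algorithm 1 has trace error at most $\varepsilon$. It uses $\mathrm{poly}(s,M,M_0,\Gamma^{T/W},1/\varepsilon,\log(1/\delta))$ samples and time.*

*Proof.* Let $E_t$ be the set of prompts with $p_{\le t}=z_{\le t}$, and let $E_0$ be the set of all prompts. We show by induction that $\Pr[E_{t-1}\setminus E_t]\le\varepsilon_t$. This suffices because $\sum_t\varepsilon_t\le\varepsilon$.

Fix $t$ and the earlier hypotheses. By induction, $\Pr[E_{t-1}]\ge1/2$. Conditioned on $E_{t-1}$, the pair $((x,p_{<t}),z_t)$ is labeled correctly by $f_t$. The exact answer to a query on this conditional distribution is $A(\psi)/A(1)$, where
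$$A(\psi)=\mathbb E\big[\mathbb 1[E_{t-1}]\,\psi((x,p_{<t}),z_t)\big].$$

Let $u$ be the noiseless version of $\tilde u$. Given $x$, the noise in $\tilde u$ is independent of the noise in $\tilde z_t$. Therefore
$$\mathbb E\hat A(\psi)=\mathbb E\big[\Psi(u)\,\psi((x,p_{<t}),z_t)\big].$$
We compare $\Psi(u)$ with $\mathbb 1[E_{t-1}]$ in three cases.

- On $E_{t-1}$, both equal $1$.
- If $u\ne0$, they differ by at most $1/\Gamma$. This case has probability at most $\sum_{i<t}\varepsilon_i\le T\varepsilon_t$.
- If $u=0$ but $E_{t-1}$ fails, they differ by $1$. The first mistake is then at some $i<t-W$, where $\varepsilon_i\le\varepsilon_t/\Gamma$. This case has probability at most $T\varepsilon_t/\Gamma$.

The bias of $\hat A(\psi)$ is thus at most $2T\varepsilon_t/\Gamma$. By Hoeffding's inequality, $O((MM_0C/\varepsilon_t)^2\log(1/\delta'))$ examples give, with probability $1-\delta'$,
$$|\hat A(\psi)-A(\psi)|\le\frac{3T\varepsilon_t}{\Gamma}=\frac{\varepsilon_t}{8C}.$$
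The same holds for the constant query, so $\hat A(1)\ge1/4$. Since $0\le A(\psi)\le A(1)$,
$$\left|\frac{\hat A(\psi)}{\hat A(1)}-\frac{A(\psi)}{A(1)}\right|\le\frac{2}{\hat A(1)}\cdot\frac{\varepsilon_t}{8C}\le\frac{\varepsilon_t}{C}.$$
By Lemma 1, $h_t$ has error at most $\varepsilon_t$ conditioned on $E_{t-1}$. This completes the induction. The resource bound follows from $\varepsilon_t\ge\varepsilon\Gamma^{-T/W}/T$ and a union bound over all queries and all $T$ runs. ∎

### 3.2 Erasures and flips

**Theorem 4.** *In Model 1, let $\mathcal F$ be efficiently SQ-learnable. With probability $1-\delta$, one can reach trace error $\varepsilon$ in time $K\cdot\mathrm{poly}(s,1/\varepsilon,\log(1/\delta))$, where:*

*(a) $K=s^{O(1/(1-\eta))}$, for erasures;*

*(b) $K=\exp(O(T^{1/4}\log^{4/3}s))$, for flips at a constant rate $\eta<1/2$;*

*(c) $K=e^{O(\eta T)}$, for flips at any rate $\eta\le1/4$.*

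*Proof.* Apply Proposition 1 and Lemma 2 with $\xi=1/\Gamma=1/\mathrm{poly}(s)$. For (a) and (c), take $W=T$. For (b), take $W=\lceil T^{3/4}\rceil$. Then $\log M=O(T^{1/4}\log^{4/3}s)$ and $\log\Gamma^{T/W}=O(T^{1/4}\log s)$. ∎

**Corollary 1.** *For time-invariant linear heads and constant $\delta$, Theorem 4 holds with an output that is itself a time-invariant linear head.*

*Proof.* Let $m=\mathrm{poly}(s)/\varepsilon$ be at least $\log(3|\mathcal F_\phi|/\delta)/\varepsilon$. Learn $h$ to trace error $\delta/(3m)$, with failure probability $\delta/3$. Run $h$ on $m$ fresh prompts. All $m$ traces are correct, except with probability $\delta/3$. Linear programming then finds a head consistent with them. By a union bound over $\mathcal F_\phi$, this head has trace error at most $\varepsilon$, except with probability $\delta/3$. ∎

## 4 Hardness of Learning from Flipped Traces

Sections 4.1 and 4.2 construct a random trace whose beginning can be steered invisibly. Section 4.3 realizes it with a linear head, and Section 4.4 gives the reduction.

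We use decisional LWE [Reg09] with short secrets [ACPS09] and a subexponential modulus.

**Assumption 1 (LWE).** There are a constant $\zeta\in(0,1)$ and efficiently samplable distributions $\chi$ on $\mathbb Z\cap[-N,N]$ such that the following holds for $Q=2^{\lceil N^\zeta\rceil}$. Draw a secret $\mathbf v\sim\chi^N$. Then samples $(\mathbf a,\langle\mathbf a,\mathbf v\rangle+e\bmod Q)$, with $\mathbf a$ uniform in $\{0,\dots,Q-1\}^N$ and $e\sim\chi$, are indistinguishable from uniform by polynomial-size circuits. The *subexponential* version requires advantage at most $2^{-N^c}$ against size $2^{N^c}$, for some $c>0$.

The usual choice of $\chi$ is a truncated discrete Gaussian of width $2\sqrt N$. Assumption 1 implies pseudorandom generators with any polynomial stretch [HILL99]. They are subexponentially secure under the subexponential version.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and a flip rate $\eta(T)\in[T^{\gamma-1},1/2)$. Under Assumption 1, there is a family of feature maps $\phi$, of size $\mathrm{poly}(T)$, for which no polynomial-time learner has the following guarantee.*

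> *For every time-invariant generator over $\mathcal F_\phi$ and every prompt distribution, given samples $(x,\tilde z,z_T)$, output with probability $9/10$ a circuit that predicts $z_T$ from $x$ with error at most $1/4$.*

*Under the subexponential version, no learner achieves this in time $\exp(T^c)$, for some $c=c(\gamma)>0$.*

Throughout, $N$ is large and
$$k=\lfloor N^{\zeta/2}\rfloor,\qquad r=k(2N^2+2),\qquad L=21r,\qquad S=2k(2r+1),$$
$$\eta=N^{-C_1},\qquad B=256L^2k^6/\eta,\qquad T=SB+1 .$$
The trace consists of $S$ blocks of $B$ tokens, followed by the answer.

We have $T\ge N^{C_1}$, and $\eta T\le N^{C_0}$ for an absolute constant $C_0$. Taking $C_1=\lceil C_0/\gamma\rceil$ gives $\eta\le T^{\gamma-1}$. It suffices to prove hardness at this rate, since a reduction can add more flips. Because $B=\mathrm{poly}(N)$, we also have
$$4N(B+1)^k\le Q/2.\tag{3}$$

### 4.1 Sparse blocks that imitate zero

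The next lemma uses interpolation nodes similar to those in Špalek's dual polynomial for OR [Špa08].

**Lemma 3.** *There are distributions $\alpha,\beta$ on $[1,Lk^2]$ and $\varrho\in(0,1/(3r)]$ such that every polynomial $P$ of degree at most $k$ satisfies*
$$(1+\varrho)\,\mathbb E_\alpha P-\varrho\,\mathbb E_\beta P=P(0).$$

*Proof.* Interpolate at $\lambda_0=1$ and $\lambda_i=Li^2$ for $i\in[k]$. Then $P(0)=\sum_ic_iP(\lambda_i)$, where $c_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. We have $\sum_ic_i=1$, $c_0>0$ and $c_1<0$. For $i\ge1$,
$$|c_i|=\frac1{Li^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac4{Li^2}.$$
So the negative coefficients have total mass $\varrho\le7/L=1/(3r)$. Normalize the positive and negative parts to obtain $\alpha$ and $\beta$. ∎

A block of *intensity* $\lambda$ has $B$ independent bits, each equal to $1$ with probability $8k\lambda/B$. For $\lambda\le Lk^2$, this probability is at most $\nu:=8Lk^3/B$. An *$\alpha$-block* or *$\beta$-block* first draws its intensity from $\alpha$ or $\beta$. Let $P_\alpha,P_\beta,P_0$ be the laws, after the flips, of an $\alpha$-block, a $\beta$-block and the zero block. If a block has at least $k$ ones, its *tag* is the list of positions of its first $k$ ones.

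**Lemma 4.** *The following hold.*

*(i) $\|(1+\varrho)P_\alpha-\varrho P_\beta-P_0\|_1\le2^{1-k}$.*

*(ii) A block $w$ of intensity $\lambda\in[1,Lk^2]$ has a tag with probability at least $1-2^{-k}$.*

*(iii) If $\tilde w$ is the noisy version of such a block, then $\mathbb E_{\tilde w}\max_{m}\Pr[w\text{ has tag }m\mid\tilde w]\le2^{1-4k}$.*

*Proof.* For (i), let $K_0,K_1$ be the output laws of the channel on $0$ and $1$, and let $\ell=K_1/K_0-1$. Under $K_0$, the function $\ell$ has mean zero and variance $(1-2\eta)^2/(\eta(1-\eta))\le1/\eta$. Relative to $P_0$, a noisy block of intensity $\lambda$ has density
$$\prod_{i\in[B]}\Big(1+\frac{8k\lambda}B\,\ell(\tilde w_i)\Big)=\sum_{U\subseteq[B]}\Big(\frac{8k\lambda}B\Big)^{|U|}\prod_{i\in U}\ell(\tilde w_i).$$
In the signed combination, Lemma 3 cancels every term with $|U|\le k$. Each remaining coefficient has magnitude at most $2\nu^{|U|}$. The terms are orthogonal and $B\nu^2/\eta=1/4$. So the squared $L^2(P_0)$ norm is at most $4\sum_{j>k}4^{-j}$. Cauchy–Schwarz gives (i).

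Claim (ii) is a Chernoff bound, since the expected number of ones is at least $8k$.

For (iii), the bits of $w$ are independent given $\tilde w$. Each is $1$ with conditional probability at most $\nu/\eta\le1/16$. A given tag requires $k$ specified bits to be $1$. ∎

### 4.2 Steering the beginning of the trace

We define a Markov chain that emits blocks from the *last* to the first. Its states are $\mathsf{Off}$, and $\mathsf G_c,\mathsf H_c$ for $0\le c\le r$. Give them the weights
$$|\mathsf H_c|=\frac{(1+\varrho)^c-1}{2-(1+\varrho)^r},\qquad|\mathsf G_c|=1+|\mathsf H_c|.$$
Since $(1+\varrho)^r\le e^{1/3}<3/2$, we have $0\le|\mathsf H_c|\le1$. For $c\ge1$, substitution gives
$$|\mathsf H_c|=(1+\varrho)|\mathsf H_{c-1}|+\varrho|\mathsf G_r|,\qquad|\mathsf G_c|=(1+\varrho)|\mathsf G_{c-1}|+\varrho|\mathsf H_r|.\tag{4}$$
The moves are as follows. Their probabilities sum to one by (4).

- From $\mathsf{Off}$, emit the zero block and stay.
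- From $\mathsf H_c$, with probability $(1+\varrho)|\mathsf H_{c-1}|/|\mathsf H_c|$, emit an $\alpha$-block and go to $\mathsf H_{c-1}$. Otherwise emit a $\beta$-block and go to $\mathsf G_r$. The state $\mathsf H_0$ has weight zero and is never entered.
- The *free move* from $\mathsf G_c$: with probability $1/|\mathsf G_c|$, emit the zero block and go to $\mathsf{Off}$. Otherwise move as from $\mathsf H_c$.
- The *forced move* from $\mathsf G_c$, for $c\ge1$: with probability $(1+\varrho)|\mathsf G_{c-1}|/|\mathsf G_c|$, emit an $\alpha$-block and go to $\mathsf G_{c-1}$. Otherwise emit a $\beta$-block and go to $\mathsf H_r$.

A forced move never turns the chain off. Even so, it is almost undetectable after the flips.

**Lemma 5.** *Start at $\mathsf G_c$ with $c\ge1$, and emit $j\ge1$ blocks, making no forced move after the first step. Whether the first move is free or forced changes the joint law of the noisy blocks by at most $2^{-k}$ in total variation.*

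*Proof.* Let $G_c^j$ be $|\mathsf G_c|$ times the law of $j$ noisy blocks emitted from $\mathsf G_c$ with no forced moves. Define $H_c^j$ likewise, with $H_0^j=0$. The moves give
$$G_c^j=P_0^{\otimes j}+H_c^j,\qquad H_c^j=(1+\varrho)P_\alpha\otimes H_{c-1}^{j-1}+\varrho P_\beta\otimes G_r^{j-1}.$$
If the first move is forced, then $|\mathsf G_c|$ times the law equals
$$(1+\varrho)P_\alpha\otimes G_{c-1}^{j-1}+\varrho P_\beta\otimes H_r^{j-1}=H_c^j+\big((1+\varrho)P_\alpha-\varrho P_\beta\big)\otimes P_0^{\otimes(j-1)}.$$
Its difference from $G_c^j$ is $\big((1+\varrho)P_\alpha-\varrho P_\beta-P_0\big)\otimes P_0^{\otimes(j-1)}$. Apply Lemma 4(i) and $|\mathsf G_c|\ge1$. ∎

### 4.3 The hard instance

**Ciphertexts.** To encrypt an integer $0\le m<(B+1)^k$ under $\mathbf v$, draw $\mathbf a$ and $e$ as in Assumption 1. Draw $o$ uniformly from $\{-N^2-1,\dots,N^2\}$. Output $(\mathbf a,b)$, where
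$$V=\langle\mathbf a,\mathbf v\rangle+e+4Nm,\qquad b=(V\bmod Q)+Qo.$$
Call the ciphertext *aligned* if $b=V$, that is, if $o=\lfloor V/Q\rfloor$. By (3), $\lfloor V/Q\rfloor$ lies in the range of $o$. So alignment has probability exactly $1/(2N^2+2)$, whatever $\mathbf v,\mathbf a,e,m$ are.

**Examples.** Fix a pseudorandom generator $\mathrm{PRG}:\{0,1\}^k\to\{0,1\}^T$. Draw independent keys $\mathbf v_1,\dots,\mathbf v_S\sim\chi^N$, shared by all examples.

To sample an example, draw a uniform answer $y\in\{0,1\}$. Start the chain at $\mathsf H_r$ if $y=1$, and at $\mathsf{Off}$ otherwise. The trace will be $z=(w_1,\dots,w_S,y)$. For $j=S,\dots,1$, do the following.

1. Make one move, emitting $w_j$. The move is forced exactly when the state is $\mathsf G_c$ with $c\ge1$ and ciphertext $j+1$ is not aligned.
2. If $w_j$ has a tag, let $m_j$ be the integer whose $k$ digits in base $B+1$ are the tag, most significant first. Otherwise let $m_j=0$. Encrypt $m_j$ under $\mathbf v_j$ to obtain $(\mathbf a_j,b_j)$.
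3. Draw a uniform $\mathbb F_2$-linear map $R_j$ from binary encodings of messages to $\{0,1\}^k$.
4. If $w_j$ has a tag, let $z^{(j)}$ be $z$ with every coordinate up to the $k$-th one of $w_j$ set to zero. This string depends only on $w_{\ge j}$ and $y$. Set $\mathrm{pad}_j=\mathrm{PRG}(R_jm_j)\oplus z^{(j)}$. If $w_j$ has no tag, let $\mathrm{pad}_j$ be uniform.

The prompt is $x=(\mathbf a_j,b_j,R_j,\mathrm{pad}_j)_{j\in[S]}$.

Call the example *good* if every $\alpha$-block and $\beta$-block has a tag, the chain never enters $\mathsf G_0$, and its final state is $\mathsf{Off}$.

**Lemma 6.** *For any keys, an example is good with probability at least $1-(2S+1)2^{-k}$.*

*Proof.* By Lemma 4(ii), a tag is missing with probability at most $S2^{-k}$. Entering $\mathsf G_0$ requires $r$ consecutive forced moves, and hence $r$ consecutive unaligned ciphertexts. This has probability at most $S(1-1/(2N^2+2))^r\le Se^{-k}$.

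It remains to bound the time to reach $\mathsf{Off}$. From any $\mathsf H_c$, the chain reaches $\mathsf G_r$ within $r$ moves. From any $\mathsf G_c$, it makes at most $r$ consecutive forced moves, and each goes to $\mathsf H_r$ with probability at most $\varrho$. So with probability at least $1-r\varrho\ge2/3$, it makes a free move within $r+1$ steps. A free move goes to $\mathsf{Off}$ with probability at least $1/2$.

Thus every $2r+1$ moves reach $\mathsf{Off}$ with probability at least $1/3$. All $S$ moves fail to do so with probability at most $(2/3)^{2k}\le2^{-k}$. ∎

**Lemma 7.** *There is a feature map $\phi$ of size $\mathrm{poly}(N)$, independent of the keys, with the following property. For any keys, one time-invariant generator over $\mathcal F_\phi$ maps $x$ to $z$ on every good example.*

*Proof.* Let $\theta$ consist of a coordinate $\theta_0=1$, followed by all monomials of degree at most two in $\mathbf v_j$, for each $j$. By outputting $\pm1$ in coordinate $0$ and zero elsewhere, $\phi$ can dictate the next token. Define $\phi(x,z_{<t})$ by the first case that applies.

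1. *Some block of $z_{<t}$ already has $k$ ones.* Take the first such block $j$, and read $m_j$ from its tag. Dictate bit $t$ of $\mathrm{pad}_j\oplus\mathrm{PRG}(R_jm_j)$.
2. *$t=T$.* Dictate $0$.
3. *$t$ is position $i$ of block $j$.* Let $i_1<\dots<i_l$, with $l<k$, be the positions of the ones in this block so far. Let $[m_-,m_+]$ be the range of integers whose $k$-digit expansions begin with $i_1,\dots,i_l,i$. Put $\Delta=b_j-\langle\mathbf a_j,\mathbf v_j\rangle$. Output the coefficients of
$$(\Delta-4Nm_-+N)(4Nm_++N-\Delta),$$
viewed as a quadratic polynomial in $\mathbf v_j$.

In case 3, the next token is $1$ exactly when $\Delta\in[4Nm_--N,\,4Nm_++N]$. By (3), this interval lies in $[3N,Q/2]$. If $m_j=0$, then $\Delta\equiv e\pmod Q$, so the token is $0$. If the ciphertext is aligned, then $\Delta=4Nm_j+e$, so the token is $1$ exactly when $m_j\in[m_-,m_+]$.

Now take a good example. If $y=0$, every message is zero, and the generator outputs the zero trace.

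If $y=1$, let $w_j$ be the first nonzero block of $z$. The chain went to $\mathsf{Off}$ when emitting $w_{j-1}$, through a free move from some $\mathsf G_c$ with $c\ge1$. Hence ciphertext $j$ is aligned. The generator outputs zeros before block $j$, and then reproduces $w_j$ up to its $k$-th one. From there, case 1 outputs the rest of $z$. ∎

### 4.4 Proof of Theorem 5

Suppose a learner has the stated guarantee, runs in time at most $2^{k/2}$, and uses $n$ examples. Consider the following test on $n+1$ triples $(x,\tilde z,y)$. Run the learner on the first $n$, and accept if its output predicts the last answer from the last prompt.

Fix the keys. By Lemma 7, an example conditioned on being good is an instance of Model 1. By Lemma 6, the test accepts with probability at least
$$\tfrac9{10}\cdot\tfrac34-(n+1)(2S+1)2^{-k}\ge\tfrac23.$$

For $0\le j\le S$, define the hybrid $\mathcal X_j$ by two changes to every example. First, the prompt components with index at most $j$ are independent and uniform. Second, no move emitting a block of index less than $j$ is forced.

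Then $\mathcal X_0$ is the original experiment. In $\mathcal X_S$, the prompts are independent of all the answers, so the test accepts with probability at most $1/2$. We pass from $\mathcal X_{j-1}$ to $\mathcal X_j$ in four steps.

**Step 1: remove the forced move.** If $j\ge2$, never force the move that emits $w_{j-1}$. To bound the change, condition on all randomness with index at least $j$. In $\mathcal X_{j-1}$, the blocks $w_{j-1},\dots,w_1$ enter the example only through their noisy versions. Among the moves emitting them, only the first can be forced. By Lemma 5, each example changes by at most $2^{-k}$ in total variation.

**Step 2: replace the ciphertext.** The experiment no longer uses whether ciphertext $j$ is aligned. So $\mathbf v_j$ is needed only to encrypt. A reduction draws all the other keys itself. Given an LWE challenge sample $(\mathbf a,b')$, it forms the ciphertext
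$$\big(\mathbf a,\ ((b'+4Nm_j)\bmod Q)+Qo\big).$$
This is a correct encryption if the challenge is genuine. If the challenge is uniform, it is uniform and independent of $m_j$. By Assumption 1, we may replace all ciphertexts of index $j$ by uniform ones.

**Step 3: replace the seed.** Fix one example in which $w_j$ is an $\alpha$-block or a $\beta$-block. Condition on its intensity, the path of the chain, and all randomness with index other than $j$. The block $w_j$ still has independent bits.

Apart from $R_jm_j$, the example depends on $w_j$ only through $\tilde w_j$, the position $I$ of its $k$-th one (if any), and the bits after $I$. Given $\tilde w_j$ and $I$, those bits are independent of the tag. There are at most $B$ values of $I$. So, conditioned on a tag existing, Lemma 4(ii) and (iii) bound the probability of guessing it from this information by
$$2B\cdot2^{1-4k}\le2^{-3k}.$$

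The leftover hash lemma [DORS08, Lemma 2.4] states the following. If a source has guessing probability $q$ given some side information, then a universal hash of it to $k$ bits is within $\frac12\sqrt{2^kq}$ of uniform, jointly with the hash function and the side information. Hence replacing $R_jm_j$ by a fresh uniform seed changes each example by at most $2^{-k}$.

**Step 4: replace the pad.** Each seed is now uniform and is used only as the input to $\mathrm{PRG}$. By a hybrid over the examples, we may replace every $\mathrm{pad}_j$ by a uniform string. The result is $\mathcal X_j$.

Over all $j$, Steps 1 and 3 change the acceptance probability by at most $2S(n+1)2^{-k}=o(1)$. The total change is at least $1/6$. So some instance of Step 2 or Step 4 distinguishes LWE, or one output of $\mathrm{PRG}$, from uniform with advantage $\Omega(1/(S(n+1)))$.

The distinguisher has size polynomial in $N$ and the learner's running time. Its rational sampling probabilities can be implemented with exponentially small error. Since $k=N^{\Omega(1)}$ and $T=\mathrm{poly}(N)$, both claims of Theorem 5 follow. ∎

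**Remark 2 (Erasure rates near one).** Under Assumption 1, the factor $s^{O(1/(1-\eta))}$ in Theorem 4(a) cannot be replaced by a polynomial in $1/(1-\eta)$. The proof above uses only Lemma 4 and the fact that the channel acts independently on tokens. For erasures, take $B=2^{11}Lk^3$ and $1-\eta=1/B$, so that $\nu=2^{-8}$. Part (ii) of Lemma 4 is unchanged.

For (i), we have $\|K_1-K_0\|_1=2/B$. Expanding the product measure and applying Lemma 3 gives the bound $2\sum_{j>k}(2\nu)^j\le2^{1-k}$.

For (iii), at least $k/2$ ones are visible with probability at most $\nu^{k/2}=2^{-4k}$. Otherwise every tag needs more than $k/2$ erased bits to be $1$, which has conditional probability at most $2^{-4k}$.

## A Deferred Proofs from Section 2

### A.1 Proof of Lemma 1

We use the bounded weights of MadaBoost [DW00]. Let $\tau_0\le1$ be the tolerance of the given learner at error $1/4$. We use tolerance $\tau=\varepsilon/C$, where $C=\lceil8/\tau_0\rceil$. Write labels $y$ and hypotheses with values $\pm1$. Maintain a real function $H$, initially zero, and the weight $\omega=\min(1,e^{-yH})$.

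In each round, query $\mathbb E\omega$. If the answer is at most $3\varepsilon/4$, output $\mathrm{sign}(H)$. Its error is at most $\mathbb E\omega\le\varepsilon$.

Otherwise $\mathbb E\omega\ge\varepsilon/2$. Run the given learner on the distribution reweighted by $\omega$. Answer a query $\psi$ by the ratio of the estimates of $\mathbb E[\omega\psi]$ and $\mathbb E\omega$. This has error at most $2\tau/(3\varepsilon/4)\le\tau_0$. The output $h$ satisfies $\mathbb E[\omega yh]\ge\mathbb E\omega/2\ge\varepsilon/4$. Update $H\leftarrow H+(\varepsilon/4)h$.

Let $\Phi(v)=\int_v^\infty\min(1,e^{-u})\,du$. Then $\Phi\ge0$, $\Phi(0)=1$, and $\Phi'$ is $1$-Lipschitz. Each update lowers $\mathbb E\Phi(yH)$ by at least $\varepsilon^2/16-\varepsilon^2/32$. So there are at most $32/\varepsilon^2$ updates, and a union bound controls the failure probability. ∎

### A.2 Proof of Lemma 2

Let $w$ be the Hamming weight of $u$.

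**(a)** We use Poisson smoothing, as in [OSW16, PSW17]. Let $\rho=\eta/(1-\eta)$, $\lambda=2\log(1/\xi)$ and $J\sim\mathrm{Poisson}(\lambda)$. When $i$ ones are visible, set $g=(-\rho)^i\Pr[J\ge i]$. Then $\Psi(0)=1$, and
$$|g|\le\mathbb E\max(1,\rho)^J\le e^{\lambda\rho}\le\xi^{-2/(1-\eta)}.$$
For $w\ge1$,
$$\Psi(u)=\eta^w\,\mathbb E\sum_{i\le J}(-1)^i\binom wi=\eta^w\,\mathbb E\Big[(-1)^J\binom{w-1}J\Big]=\eta^we^{-\lambda}\mathcal L_{w-1}(\lambda),$$
where $\mathcal L_n$ is the Laguerre polynomial. The bound $|\mathcal L_n(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [Sze75, (7.21.3)] gives $|\Psi(u)|\le\xi$.

**(b)** For real $\omega$, define
$$g_\omega(0)=\frac{1-\eta-\eta e^{\mathrm i\omega}}{1-2\eta},\qquad g_\omega(1)=\frac{(1-\eta)e^{\mathrm i\omega}-\eta}{1-2\eta}.$$
Then $\mathbb E\prod_jg_\omega(\tilde u_j)=e^{\mathrm i\omega w}$. Both values have squared modulus $1+2\eta(1-\eta)(1-\cos\omega)/(1-2\eta)^2$. So the product has modulus at most $e^{O(W\omega^2)}$.

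Let $\ell=\log(1/\xi)$, $R=(W\ell)^{2/3}$ and $D=\lceil3\ell\sqrt R\rceil$. With $\mathcal T_D$ the Chebyshev polynomial, set
$$P(y)=\frac{\mathcal T_D(1+\frac1{2R}-y)}{\mathcal T_D(1+\frac1{2R})},\qquad F(w)=P(\sin(w/R))\Big(\frac{\sin(2w/R)}{2w/R}\Big)^{3D}.$$
The denominator of $P$ is at least $\frac12(1+R^{-1/2})^D\ge1/\xi$. Hence $|P|\le\xi$ on $[\frac1{2R},1]$, and $|P|\le\xi5^D$ on $[-1,1]$.

We have $F(0)=1$. For $1\le w\le R$, we have $\sin(w/R)\ge\frac1{2R}$, so $|F(w)|\le\xi$. For $w\ge R$, we have $|F(w)|\le\xi5^D8^{-D}\le\xi$.

The first factor of $F$ is a trigonometric polynomial with frequencies at most $D/R$. Its coefficients have total modulus at most $(2D+1)5^D$. The second factor is the characteristic function of a sum of $3D$ independent uniform variables on $[-2/R,2/R]$. So $F(w)=\int e^{\mathrm i\omega w}\,d\mu(\omega)$, for a complex measure $\mu$ supported on $|\omega|\le7D/R$ with $\|\mu\|_1\le(2D+1)5^D$.

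Take $g(\tilde u)=\mathrm{Re}\int\prod_jg_\omega(\tilde u_j)\,d\mu(\omega)$. Then $\Psi(u)=F(w)$, and
$$\log M=O(D+WD^2/R^2)=O(W^{1/3}\ell^{4/3}).$$

**(c)** Take $g(\tilde u)=\prod_j(1-\eta-\tilde u_j)/(1-2\eta)$. Its mean is $\prod_j(1-u_j)$, and $|g|\le(1+2\eta)^W\le e^{2\eta W}$. ∎
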